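# Mixtures of Any Number of Logits Are Learnable in Polynomial Time from Crossover Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a mixture of $k$ multinomial logits on $n$ items by offering slates and observing single choices. We give an algorithm that predicts choices to total variation error $\varepsilon$, under an arbitrary distribution of slates, in time polynomial in $n$, $k$ and $1/\varepsilon$. It assumes nothing about the weights and uses one round of queries, each of which splices two sampled slates together. The guarantee extends to all slates if counterexamples are supplied. It also extends to all slates, with polynomially many queries, if an item may be offered twice. In contrast, learners that offer only small slates need $n^{\Omega(k)}$ queries.

## 1 Introduction

What a person chooses depends on what is offered. A catalog of $n$ items can be offered in exponentially many ways, and only a few of them can ever be tried. A model of choice is useful to the extent that it carries observations from the offers that were tried to those that were not.

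**Mixtures of Logits.** A *slate* is a nonempty set $S\subseteq[n]$. A multinomial logit (MNL) gives each item a positive weight and chooses from a slate in proportion to these weights. A population with $k$ kinds of users is described by a mixture, or $k$-MNL:
$$P(i\mid S)=\sum_{c=1}^k\alpha_c\,\frac{w_{c,i}}{\sum_{j\in S}w_{c,j}},\qquad i\in S,$$
where $\alpha$ is a probability vector. As $k$ grows, these mixtures approximate every random utility model (McFadden and Train, 2000).

**Learning from Slates.** In a *query*, the learner offers a slate $S$ and receives one independent draw from $P(\cdot\mid S)$. The case $k=1$ is well understood: $O(n\log n/\varepsilon^2)$ queries give error $\varepsilon$ on every slate (Chierichetti et al., 2026). For arbitrary random utility models, Chierichetti et al. (2024) use exponentially many queries, on slates of size about $\sqrt n$.

Much less is known in between. Chierichetti et al. (2018) learn two equally weighted components from exact probabilities on slates of size at most three, which leaves open the problem of general mixtures. Tang (2020) and Zhang et al. (2022) treat two unequally weighted components for generic parameters. Oh and Shah (2014) allow more components, but need several comparisons from each user, along with rank and incoherence conditions. Some condition is unavoidable if the goal is to recover the parameters, since they need not be identifiable (Zhao et al., 2016). This obstacle does not apply to prediction. We therefore ask whether the choices of an arbitrary $k$-MNL can be learned in time polynomial in both $n$ and $k$.

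**Learning Low-Rank Functions.** Our method belongs to the line of work on weighted automata. Beimel et al. (2000) learn functions of low Hankel rank from exact values and counterexamples. Tensor cross approximation likewise tabulates prefixes against suffixes (Oseledets and Tyrtyshnikov, 2010). Noise-tolerant versions for sequence models are due to Mahajan et al. (2023), Liu and Moitra (2025) and Golowich et al. (2025). We take from these works the idea of representing a prefix as a bounded combination of stored prefixes. The pairing of a linear program with an elliptical potential is closest to Golowich et al. (2025).

### 1.1 Summary

We will show that a $k$-MNL is uniformly within $\xi$ of a function of rank $O(k\log^2(1/\xi))$, whatever its weights are. Low-rank methods amplify errors by a polynomial in the rank. Because the rank grows so slowly with the accuracy, this amplification is affordable.

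**Contributions.** We answer the question above in the model of PAC learning with queries. None of our results needs separation, genericity, a bound on the weight ratios, or a lower bound on the $\alpha_c$.

1. Under every distribution of slates, a $k$-MNL can be learned in time $\mathrm{poly}(n,k,1/\varepsilon)$ with one round of queries (Theorem 5). To our knowledge, no earlier algorithm is polynomial in $k$ without assumptions on the mixture.
2. A polynomial-time learner is accurate on all slates after at most $\tilde O(kn^2)$ counterexamples. Its query count has the optimal dependence $\varepsilon^{-2}$, up to logarithms (Theorem 6).
3. If an item may be offered twice, polynomially many queries give accuracy on all slates without counterexamples (Theorem 7).
4. Learners confined to small slates need a number of queries that is exponential in $k$ (Proposition 1).

We do not obtain a polynomial bound for all slates from ordinary queries alone. Our hypotheses are efficiently computable predictors, and are not themselves mixtures.

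**Outline.** Section 2 explains, through an example, why small slates are not enough. Section 3 proves the rank bound. Section 4 gives the algorithm and its analysis. Section 5 discusses an extension and what remains open.

**Notation.**

- $[n]=\{1,\dots,n\}$ with $n\ge2$. We write $S_{\le t}$, $S_{<t}$ and $S_{>t}$ for the items of $S$ that are at most, less than, and greater than $t$.
- $A+B$ is the union of two multisets, counted with multiplicity. For disjoint sets it is the usual union.
- $w_c^{-i}(A)$ is the total weight, in component $c$, of the members of $A$ other than copies of $i$.
- $f_i(A)=\sum_c\alpha_c\,w_{c,i}/(w_{c,i}+w_c^{-i}(A))$. If $A$ is a set, then $f_i(A)=P(i\mid A\cup\{i\})$.
- The *error* of a prediction on $S$ is its total variation distance from $P(\cdot\mid S)$.
- $L\ge2$ is an integer precision parameter, and $\xi=2^{-L}$. The parameters $\varepsilon,\gamma,\delta$ lie in $(0,1)$.
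- $\|\cdot\|$ is the Euclidean norm, and $\tilde O$ hides logarithmic factors.

## 2 Small Slates

The algorithms for one or two components offer two or three items at a time. An example shows why this cannot scale.

Take $n=10^6+1$ items. In component $c\in\{1,2,3\}$, let item 1 have weight 1 and let every other item have weight $c^4/10^6$. Let $P^+$ mix components 1 and 3 in proportions $13/16$ and $3/16$, and let $P^-$ be component 2 alone. Table 1 gives the probability that item 1 is chosen against $m$ competitors.

| $m$ | $P^+$ | $P^-$ |
|---|---|---|
| $10$ | 0.9998401 | 0.9998400 |
| $10^3$ | 0.9851388 | 0.9842520 |
| $10^6$ | 0.4085366 | 0.0588235 |

*Table 1: Two models that nearly agree on small slates and disagree on the full slate.*

The proportions were chosen so that $\frac{13}{16}\cdot1+\frac3{16}\cdot81=16$, which cancels the term of first order in $m/n$. Each further component cancels one more order. Appendix B turns this into the following bound.

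**Proposition 1.** *Let $k\ge2$. Suppose that a learner offers only slates of size at most $s$, possibly adaptively. Suppose that, for every $k$-MNL, it has error at most $1/1500$ on the slate $[n]$ with probability at least $2/3$. Then it makes at least $\frac19\big(n/(k^4s)\big)^{k-1}$ queries in the worst case.*

An efficient learner must therefore offer large slates if it is to be tested on large slates. Ours will offer at most $2s+2$ items when it is tested on slates of size at most $s$.

## 3 Splitting a Slate

Suppose that the competitors of item $i$ are split into two groups, $A$ and $B$. In a single MNL, the probability of choosing $i$ is $1/(a+b)$, where $a$ depends only on $A$ and $b$ only on $B$. This is the Cauchy kernel, whose low numerical rank is classical (see Beckermann and Townsend, 2017). We need a version with bounded feature vectors that holds on an unbounded range. We obtain it from the Takenaka–Malmquist functions, with geometrically spaced poles as in Newman (1964).

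**Lemma 2.** *Let $K=kL(L+1)$. For every $k$-MNL and every item $i$, there are vectors $u_i(A)\in\mathbb R^K$ with $\|u_i(A)\|\le1$ such that, for all multisets $A$ and $B$,*
$$\big|f_i(A+B)-\langle u_i(A),u_i(B)\rangle\big|\le\xi .$$

**Proof.** Let $r=L(L+1)$, and let $p_1,\dots,p_r$ list each of $2^{-1},2^0,\dots,2^{L-1}$ exactly $L$ times. For $a\ge1/2$ define $\pi_0(a)=1$ and
$$\pi_\ell(a)=\prod_{h\le \ell}\frac{a-p_h}{a+p_h},\qquad \varphi_\ell(a)=\frac{\sqrt{2p_\ell}}{a+p_\ell}\,\pi_{\ell-1}(a).$$
Since $(a+p)(b+p)-(a-p)(b-p)=2p(a+b)$, we have
$$(a+b)\,\varphi_\ell(a)\varphi_\ell(b)=\pi_{\ell-1}(a)\pi_{\ell-1}(b)-\pi_\ell(a)\pi_\ell(b).$$
Summing over $\ell$ gives
$$\sum_{\ell=1}^r\varphi_\ell(a)\varphi_\ell(b)=\frac1{a+b}-\frac{\pi_r(a)\pi_r(b)}{a+b}.\tag{1}$$

We claim that the last term is at most $\xi$ in absolute value. Every factor of $\pi_r$ lies in $[-1,1]$, and $a+b\ge1$. If $a\ge2^L$, the claim follows from the denominator. Otherwise $p\le a<2p$ for one of the listed values $p$. The $L$ factors with this value lie in $[0,1/3]$, so $|\pi_r(a)|\le3^{-L}\le\xi$.

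Setting $b=a$ in (1) also shows that $\sum_\ell\varphi_\ell(a)^2\le1/(2a)\le1$.

Now let $a_c(A)=\frac12+w_c^{-i}(A)/w_{c,i}$, so that
$$f_i(A+B)=\sum_c\frac{\alpha_c}{a_c(A)+a_c(B)}.$$
Let $u_i(A)$ have coordinates $\sqrt{\alpha_c}\,\varphi_\ell(a_c(A))$ for $c\in[k]$ and $\ell\in[r]$. Both assertions follow by averaging over $c$ with weights $\alpha_c$. ∎

The vectors $u_i(A)$ depend on the unknown mixture. They appear only in the analysis.

## 4 Crossovers

### 4.1 Tables and Programs

The learner keeps a list of slates $S^1,\dots,S^M$. For $t\in[n]$, its *stems* are
$$\mathcal A_t=\big\{S^j_{<t},\ S^j_{<t}\cup\{t\}\ :\ j\in[M]\big\}.$$
It also has a family $\mathcal T_t$ of *tests*, with $\emptyset\in\mathcal T_n$. Until Section 4.5, the tests are the suffixes of the list:
$$\mathcal T_t=\{S^j_{>t}:j\in[M]\}.$$
A stem plus a test is then a *crossover*: it follows one listed slate before position $t$ and another after it.

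**Definition 3 (Table).** The table holds an estimate $F_i(A+B)$ of $f_i(A+B)$ for all $i,t\in[n]$, $A\in\mathcal A_t$ and $B\in\mathcal T_t$. It is *accurate* if every estimate is within $2\xi$ of its target.

With suffix tests there are at most $2n^2M^2$ entries. Each is filled in by repeatedly offering $i$ together with the other members of $A+B$, and recording how often $i$ is chosen. Suppose that at most $E$ entries are ever needed, and that each uses
$$\big\lceil 4^L\ln(4E/\delta)\big\rceil\tag{2}$$
fresh queries. By Hoeffding's inequality, all entries are within $\xi$ of their means with probability at least $1-\delta/2$. This holds even if the list is chosen adaptively. The spare $\xi$ in Definition 3 allows the true choice probabilities to differ from those of a $k$-MNL by up to $\xi$.

To predict on a new slate $S$, the learner reads $S$ from left to right. At each position, it replaces the prefix read so far by a linear combination of listed prefixes that behaves in the same way on all tests. Let $\Lambda=\lceil\sqrt M\,\rceil$, so that $\Lambda^2\le2M$. Write $A^j_t=S^j_{<t}\cup(S\cap\{t\})$, which is a stem.

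**Definition 4 (Program).** The program for $S$ and $i\in S$ asks for vectors $a_0,\dots,a_n\in\mathbb R^M$ such that $a_0=(1,0,\dots,0)$, $\|a_t\|_1\le\Lambda$ for all $t$, and
$$\Big|\sum_j a_{t-1,j}\,F_i(A^j_t+B)-\sum_j a_{t,j}\,F_i(S^j_{\le t}+B)\Big|\le10\Lambda\xi\tag{3}$$
for all $t\in[n]$ and $B\in\mathcal T_t$. The *value* of a solution is $q_i=\sum_j a_{n,j}F_i(S^j)$.

This is a linear feasibility problem with rational data, so it can be solved in polynomial time. The *hypothesis* solves it for each $i\in S$ with a fixed deterministic solver, replaces negative values by zero, and normalizes. If the list is empty, a program is infeasible, or all values become zero, it returns the uniform distribution. Evaluating the hypothesis requires no queries.

We can now state the results. In each, the learner is given an upper bound $k$ on the number of components.

**Theorem 5.** *Let $P$ be any $k$-MNL and let $\mathcal D$ be any distribution on slates. There is a learner that draws $\tilde O(kn^2/\gamma)$ slates from $\mathcal D$, makes one round of queries, and runs in time $\mathrm{poly}(n,k,1/\varepsilon,1/\gamma,\log(1/\delta))$. With probability at least $1-\delta$, its hypothesis satisfies*
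$$\Pr_{S\sim\mathcal D}\big[\text{the error on }S\text{ exceeds }\varepsilon\big]\le\gamma .$$

Taking $\gamma=\varepsilon$ bounds the expected error by $2\varepsilon$.

The next result dispenses with the distribution. It uses the equivalence-query model of Angluin (1988), where a *counterexample* is any slate on which the current hypothesis has error greater than $\varepsilon$.

**Theorem 6.** *There is a learner for $k$-MNLs that makes $\tilde O(k^4n^{14}/\varepsilon^2)$ queries and runs in time $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$. With probability at least $1-\delta$, it can be given at most $O(kn^2\log^3(nk/\varepsilon))$ counterexamples, however they are chosen.*

For the last result, we allow a query to contain two copies of an item, each with that item's weight. The same effect is obtained by adding $\ln2$ to the item's utility.

**Theorem 7.** *Suppose that items may be offered twice. There is a learner that answers any adaptively chosen sequence of slates, in polynomial time per slate, with $\mathrm{poly}(n,k,1/\varepsilon,\log(1/\delta))$ queries in total. With probability at least $1-\delta$, all of its answers have error at most $\varepsilon$. With $2^n$ times as much computation and the same bound on queries, it finds in advance a hypothesis with error at most $\varepsilon$ on every slate.*

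The analysis has three steps. We first show that few slates can be unlike their predecessors. For every other slate, we show that the programs have solutions, and then that all of their solutions are accurate.

### 4.2 Few Slates Can Be New

**Definition 8 (Covering).** A vector $v$ is *covered* by $v_1,\dots,v_M$ if some $a$ with $\|a\|\le1$ satisfies $\|v-\sum_ja_jv_j\|\le\xi$. A slate $S$ is *covered* by the list if, for all $i,t\in[n]$:

- $u_i(S_{\le t})$ is covered by the vectors $u_i(S^j_{\le t})$, and
- $u_i(S_{>t})$ is covered by the vectors $u_i(S^j_{>t})$.

Covering coefficients satisfy $\|a\|_1\le\Lambda$. A covered slate stays covered when the list grows. The empty list covers no slate, because $S_{>n}=\emptyset$ and $\|u_i(\emptyset)\|^2\ge1-\xi>\xi^2$.

We use the following form of the elliptical potential lemma (see Abbasi-Yadkori et al., 2011), which we prove in Appendix A.

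**Lemma 9.** *In any sequence of vectors from the unit ball of $\mathbb R^K$, at most $4KL$ are not covered by their predecessors.*

Definition 8 involves $2n^2$ sequences of vectors. Hence, in any sequence of slates, the number that are not covered by their predecessors is at most
$$M_0:=8n^2KL=8kn^2L^2(L+1).\tag{4}$$

### 4.3 Prefixes Make the Program Feasible

We start with the easier of the two properties of the program. In the proofs of the next two lemmas, we fix $i$ and drop it from the notation.

**Lemma 10.** *If the table is accurate and $S$ is covered, then every program for $S$ is feasible. This holds for any choice of tests.*

**Proof.** For $t\ge1$, let $a_t$ be coefficients that cover $u(S_{\le t})$. The prescribed $a_0$ covers $u(S_{\le0})$ exactly, since all prefixes at position 0 are empty.

For any $0\le t\le n$ and any multiset $C$, Lemma 2 gives
$$\Big|\sum_ja_{t,j}f(S^j_{\le t}+C)-f(S_{\le t}+C)\Big|\le(\Lambda+1)\xi+\Big|\Big\langle\sum_ja_{t,j}u(S^j_{\le t})-u(S_{\le t}),\,u(C)\Big\rangle\Big|\le3\Lambda\xi .$$

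Apply this at position $t-1$ with $C=(S\cap\{t\})+B$, and at position $t$ with $C=B$. Replacing $f$ by $F$ changes either sum by at most $2\Lambda\xi$. Both sums in (3) are therefore within $5\Lambda\xi$ of the same number, $f(S_{\le t}+B)$. ∎

### 4.4 Suffixes Make the Program Accurate

The solver need not return the coefficients used above, so we must control an arbitrary solution. Define its *residuals* by
$$r_t=\sum_ja_{t-1,j}\,u(A^j_t)-\sum_ja_{t,j}\,u(S^j_{\le t}).$$
The absolute values of these coefficients sum to at most $2\Lambda$. In particular, $\|r_t\|\le2\Lambda$.

**Lemma 11.** *Suppose that the table is accurate. For any choice of tests, every solution satisfies*
$$|\langle r_t,u(B)\rangle|\le16\Lambda\xi\qquad\text{for all }t\in[n]\text{ and }B\in\mathcal T_t,\tag{5}$$
*and its value $q$ satisfies*
$$|q-f(S)|\le4n\Lambda\xi+\sum_{t=1}^n|\langle r_t,u(S_{>t})\rangle| .\tag{6}$$

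**Proof.** Each entry $F(A+B)$ is within $3\xi$ of $\langle u(A),u(B)\rangle$. Making this replacement in (3) costs at most $6\Lambda\xi$, which proves (5).

For (6), consider the hybrids
$$H_t=\sum_ja_{t,j}\,f(S^j_{\le t}+S_{>t}),\qquad 0\le t\le n.$$
We have $H_0=f(S)$ and $|H_n-q|\le2\Lambda\xi$. Moving item $t$ from the suffix to the prefix shows that $H_{t-1}=\sum_ja_{t-1,j}f(A^j_t+S_{>t})$. By Lemma 2,
$$|H_{t-1}-H_t|\le|\langle r_t,u(S_{>t})\rangle|+2\Lambda\xi .$$
Summing over $t$ and using $2(n+1)\le4n$ gives (6). ∎

Thus the errors made at different positions add, and do not multiply.

To pass from values to distributions, suppose that $\sum_{i\in S}|q_i-f_i(S)|\le e<1$. Replacing negative values by zero does not increase this sum. The values then total between $1-e$ and $1+e$, so normalizing moves them by at most $e$ in the $\ell_1$ norm. The resulting distribution has error at most $e$.

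**Lemma 12.** *Suppose that the tests are the suffixes, the table is accurate, and $44n^2M\xi\le\varepsilon$. Then the hypothesis has error at most $\varepsilon$ on every covered slate.*

**Proof.** The programs are feasible by Lemma 10. Fix $i\in S$ and a solution. If $b$ covers $u(S_{>t})$, then (5) gives
$$|\langle r_t,u(S_{>t})\rangle|\le\sum_j|b_j|\,|\langle r_t,u(S^j_{>t})\rangle|+\xi\|r_t\|\le16\Lambda^2\xi+2\Lambda\xi .$$
By (6), $|q_i-f_i(S)|\le22n\Lambda^2\xi\le44nM\xi$. Summing over $i\in S$ completes the proof. ∎

We are now ready for the first two theorems.

**Proof of Theorem 5.** Let
$$M=\big\lceil(2M_0+8\ln(2/\delta))/\gamma\big\rceil,$$
and choose the smallest $L\ge2$ with $44n^2M2^{-L}\le\varepsilon$. Since $M_0$ is cubic in $L$, we have $L=O\big(\log(nk/(\varepsilon\gamma))+\log\log(4/\delta)\big)$.

Draw the list $S^1,\dots,S^M$ from $\mathcal D$ and fill in the table according to (2). All queries are determined by the list, so they form one round. Their number and the running time are polynomial, and the table is accurate with probability at least $1-\delta/2$.

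By Lemma 12, it remains to bound the mass of the uncovered slates. Let $g_j$ be the $\mathcal D$-mass of the slates not covered by $S^1,\dots,S^j$. This sequence is nonincreasing. Let $Z_j=1$ if $S^j$ is not covered by its predecessors or if $g_{j-1}\le\gamma$, and let $Z_j=0$ otherwise.

Given the past, $Z_j=1$ with probability at least $\gamma$. Hence $\sum_jZ_j$ stochastically dominates a binomial variable with parameters $M$ and $\gamma$. If $g_M>\gamma$, then this sum counts only uncovered slates, so by (4) it is at most $M_0\le M\gamma/2$. The Chernoff bound gives
$$\Pr[g_M>\gamma]\le e^{-M\gamma/8}\le\delta/2 .\qquad∎$$

**Proof of Theorem 6.** Choose the smallest $L\ge2$ with $44n^2M_02^{-L}\le\varepsilon$. Then $L=O(\log(nk/\varepsilon))$ and $2^L=O(n^2M_0/\varepsilon)$.

Start with the empty list. Append each counterexample, up to $M_0$ of them, and fill in the new entries according to (2) with $E=2n^2M_0^2$. The table stays accurate with probability at least $1-\delta$.

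On this event, Lemma 12 shows that no counterexample is covered by the earlier ones. By (4), an $(M_0+1)$-st counterexample cannot exist. The number of queries is
$$O\big(E\,4^L\ln(4E/\delta)\big)=\tilde O(n^6M_0^4/\varepsilon^2)=\tilde O(k^4n^{14}/\varepsilon^2).\qquad∎$$

### 4.5 Repeated Items Can Replace Suffixes

Samples and counterexamples were needed because the learner cannot tell whether a suffix is covered. If items may be repeated, it can instead test the stems against each other and thereby bound the norms of the residuals. This use of positivity resembles the flat extension argument for moment matrices (Curto and Fialkow, 1996). The resulting learner knows when it can be trusted, in the sense of Li et al. (2008).

**Proof of Theorem 7.** Use the tests $\mathcal T_t=\mathcal A_t\cup\{\emptyset\}$. Each query then contains at most two copies of any item, and the table has at most $6n^2M^2$ entries. Choose the smallest $L\ge2$ with $11n^2\sqrt{M_02^{-L}}\le\varepsilon$, so that $L=O(\log(nk/\varepsilon))$. Allow at most $M_0$ slates in the list, use (2) with $E=6n^2M_0^2$, and condition on the table staying accurate.

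Consider any solution of any program. Its residual $r_t$ is a combination of vectors $u(B)$ with $B\in\mathcal T_t$, whose coefficients have absolute sum at most $2\Lambda$. By (5),
$$\|r_t\|^2\le2\Lambda\cdot16\Lambda\xi\le64M\xi .$$
Since $\|u(S_{>t})\|\le1$ and $\xi\le1/4$, inequality (6) gives
$$|q_i-f_i(S)|\le4n\Lambda\xi+8n\sqrt{M\xi}\le11n\sqrt{M\xi}.$$
Hence the error on $S$ is at most $\varepsilon$ whenever all programs for $S$ are feasible, whether or not $S$ is covered.

Given a slate, the learner checks this condition. If it fails, or if the list is empty, the learner appends the slate and extends the table. The slate is then covered, so its programs are feasible by Lemma 10. The same lemma shows that it was not covered before. By (4), this happens at most $M_0$ times, so the limit on the list is never exceeded.

To do all of the querying in advance, repeatedly search the $2^n-1$ slates for one with an infeasible program, and append it. The search itself makes no queries, and the process ends after at most $M_0$ additions. ∎

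## 5 Discussion

The choices of a mixture of logits can be predicted without recovering its components. The learner never has to separate two similar components or detect a rare one, which is why no assumptions on the weights are needed. Proposition 1 shows that, in return, its experiments must be comparable in size to the slates on which it is tested.

The analysis tolerates a model error of $\xi$, and it applies to any $L$ that satisfies the inequality in the relevant proof. It therefore covers some continuous mixtures as well. Appendix C shows that Theorem 5 extends to the random-coefficients logit model with any fixed number of bounded coefficients, even when the item features and the law of the coefficients are both unknown.

Several questions remain. We do not know whether polynomially many ordinary queries give accuracy on every slate without counterexamples. We also do not know whether a polynomial-time learner can work from passively observed choices, or whether it can output a mixture. Finally, we have not optimized the exponents, which are far too large for practice.

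## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

D. Angluin. Queries and concept learning. *Machine Learning*, 2, 1988.

B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications*, 38, 2017.

A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

F. Chierichetti, R. Kumar, and A. Tomkins. Learning a mixture of two multinomial logits. *ICML*, 2018.

F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.

F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, and A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. *ICALP*, 2026. arXiv:2601.04423.

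R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. *Memoirs of the AMS*, 119, 1996.

N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

L. Li, M. Littman, and T. Walsh. Knows what it knows: a framework for self-aware learning. *ICML*, 2008.

A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

G. Mahajan, S. Kakade, A. Krishnamurthy, and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.

D. McFadden and K. Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 15, 2000.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

S. Oh and D. Shah. Learning mixed multinomial logit model from ordinal data. *NeurIPS*, 2014.

I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 432, 2010.

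R. Špalek. A dual polynomial for OR. Preprint, 2008.

W. Tang. Learning an arbitrary mixture of two multinomial logits. Preprint, 2020.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

X. Zhang, X. Zhang, P.-L. Loh, and Y. Liang. On the identifiability of mixtures of ranking models. arXiv:2201.13132, 2022.

Z. Zhao, P. Piech, and L. Xia. Learning mixtures of Plackett-Luce models. *ICML*, 2016.

## Appendix A. Proof of Lemma 9

Let $v_1,\dots,v_m$ be vectors of the sequence that are not covered by their predecessors, taken in order. In particular, $v_j$ is not covered by $v_1,\dots,v_{j-1}$. Define
$$G_j=\xi^2I+\sum_{h\le j}v_hv_h^\top .$$
With $z=G_{j-1}^{-1}v_j$, we have
$$v_j=\xi^2z+\sum_{h<j}\langle v_h,z\rangle v_h,\qquad v_j^\top G_{j-1}^{-1}v_j=\xi^2\|z\|^2+\sum_{h<j}\langle v_h,z\rangle^2 .$$
If the second quantity were at most 1, the coefficients $\langle v_h,z\rangle$ would cover $v_j$. It therefore exceeds 1, and
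$$\det G_j=(1+v_j^\top G_{j-1}^{-1}v_j)\det G_{j-1}>2\det G_{j-1}.$$

The trace of $G_m/\xi^2$ is at most $K+m4^L$. By the AM–GM inequality,
$$2^m\le\det(G_m/\xi^2)\le(1+m4^L/K)^K .$$
Writing $x=m/K$, we obtain $2^x\le(1+x)4^L$. If $x\ge6$, then $1+x\le2^{x/2}$, which gives $x\le4L$. If $x<6$, then $x\le4L$ because $L\ge2$. ∎

## Appendix B. Mixtures that Agree on Small Slates

We prove Proposition 1. The rapidly growing nodes below play the role of the squares in Špalek's (2008) dual polynomial for OR.

For $c\in[k]$, let $x_c=c^4/(n-1)$. Component $c$ gives weight 1 to item 1 and weight $x_c$ to every other item. Expand
$$g(m)=\frac1{1+x_1m}\prod_{c=2}^k\frac{x_cm}{1+x_cm}=\sum_{c=1}^k\frac{\beta_c}{1+x_cm}$$
in partial fractions. Evaluating the residues gives
$$\beta_c=c^4\prod_{h\in[k]\setminus\{c\}}(1-c^4/h^4)^{-1}.$$
Since $g(0)=0$, the $\beta_c$ sum to zero. Let $Z=\frac12\sum_c|\beta_c|$. Let $P^+$ and $P^-$ mix the components with positive and negative $\beta_c$ respectively, in proportions $|\beta_c|/Z$.

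On slates without item 1, both models are uniform. On a slate with item 1 and $m$ others, both treat the other items symmetrically, so their total variation distance is exactly $g(m)/Z$.

We first consider the full slate. We have
$$\prod_{h\ne c}\Big|1-\frac{c^2}{h^2}\Big|=\frac{(k-c)!\,(k+c)!}{2\,(k!)^2}\ge\frac12,\qquad \prod_{h\ne c}\Big(1+\frac{c^2}{h^2}\Big)\ge2^{c-1}.$$
Hence $|\beta_c|\le4c^42^{-c}$. As $\sum_{c\ge1}c^42^{-c}=150$, it follows that $Z\le300$. Also,
$$g(n-1)\ge\frac12\Big(1-\sum_{c\ge2}c^{-4}\Big)\ge0.45 .$$
The two models are therefore at distance at least $0.0015>2/1500$ on $[n]$. A learner as in the proposition must distinguish them with probability at least $2/3$.

Next we consider small slates. A distance is at most 1, so $Z\ge g(n-1)\ge0.45$. For $m\le s-1$ we have $g(m)\le(k^4s/n)^{k-1}$. The answers of the two models to any allowed query can thus be coupled to agree, except with probability $3(k^4s/n)^{k-1}$.

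After $Q$ adaptive queries, the two transcripts are within $3Q(k^4s/n)^{k-1}$ in total variation. Distinguishing them requires this to be at least $1/3$, which is the stated bound. ∎

## Appendix C. Random Coefficients

Let the weights be $w_j(\theta)=\exp(v_j+\langle\theta,\psi_j\rangle)$, where $\theta$ has an arbitrary distribution on $[-1,1]^d$. The numbers $v_j$ are arbitrary, and $\|\psi_j\|_1\le R$ for some $R\ge1$. Only $d$ and $R$ are known to the learner. We show that every choice probability of this model is within $\xi$ of that of a single $k$-MNL with
$$k=D^d,\qquad D=O\big(R\,(d\log(2R)+L)\big).$$

Fix $i\in S$, and let $h(\theta)=w_i(\theta)/\sum_{j\in S}w_j(\theta)$. Suppose that $\theta$ is complex and that each coordinate has imaginary part at most $1/R$ in absolute value. Every $w_j(\theta)$ then has argument in $[-1,1]$, so $h$ is analytic there and $|h|\le1/\cos1<2$. This region contains the product of $d$ Bernstein ellipses with parameter $\rho=1+1/R$.

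A function of one variable that is analytic and bounded by $C$ inside this ellipse has $\nu$-th Chebyshev coefficient at most $2C\rho^{-\nu}$ in absolute value (Trefethen, 2013, Theorem 8.1). Applying this in each variable bounds the coefficients of $h$ by $2^{d+1}\rho^{-(\nu_1+\dots+\nu_d)}$. Dropping all terms in which some $\nu_\ell\ge D$ therefore changes $h$ on $[-1,1]^d$ by at most
$$2^{d+1}d\,(R+1)^d\rho^{-D}.$$
Since $\rho^R\ge2$, this is at most $\xi/2$ for a $D$ of the stated size.

By Carathéodory's theorem, some distribution on at most $D^d$ points of $[-1,1]^d$ matches the law of $\theta$ on all polynomials of degree less than $D$ in each variable. This distribution does not depend on $i$ or $S$, and it changes the mean of $h$ by at most $\xi$. It is the required $k$-MNL.

For fixed $d$, the number $M_0$ in (4) is still polynomial in $L$. The inequality that determines $L$ in the proof of Theorem 5 thus has a logarithmic solution. We obtain the guarantee of that theorem, with error $\varepsilon+n\xi\le2\varepsilon$, in time $\mathrm{poly}(n,R,1/\varepsilon,1/\gamma,\log(1/\delta))$.
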